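\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sop}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Recursive Utility with Investment Losses:\\ Two Critical Dimensions for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and He showed that, in a market with one state and an elasticity of intertemporal substitution (EIS) of at most one, recursive utility with negative gain-loss utility has either no Markovian solution or two, apart from a tangent case. We ask whether the second solution survives when there is a continuum of states. We assume relative risk aversion $\gamma>1$, an EIS of at most one, a smooth positive transition kernel on a compact $d$-dimensional manifold without boundary, and smooth negative gain-loss utility. Let $s=\gamma-1$ if the EIS is below one and $s=\beta(\gamma-1)$ if it equals one, where $\beta$ is the discount factor. Every market has a second solution at every loss level below the maximal one if and only if $d\le 2s$. Every market has a second solution at some loss level if and only if $d\le 2s+2$. For unitary EIS, generic markets and small losses, we find the exact number of solutions. It is one if $d>2s$, and otherwise it is one plus the number of symmetric Nash equilibria of an explicit two-player game. Below the maximal loss level, fine quadrature approximations always have a second solution, even when the model they approximate does not.
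\end{abstract}

\section{Introduction}

In the model of narrow framing of \citet{BHT} and \citet{BH}, an agent adds the gain-loss utility of her investments to the certainty equivalent of her future utility, and then aggregates the sum with current consumption. For a loss-averse agent the added term is often negative. \citet{GH} discovered that a negative term can leave the infinite-horizon utility ill defined. In their one-state example, if the elasticity of intertemporal substitution (EIS) is at most one, the recursion has two solutions for small losses, one at a maximal loss level, and none beyond that level. They conclude that the model should be used with caution in this range of the EIS, and \citet{GHnew} propose a replacement.

Guo and He treat negative gain-loss utility only on finite state spaces, which they motivate in part as discretizations of continuous ones. We ask whether the second solution belongs to the preferences or to the finite state space. The answer depends on how the number $d$ of continuous state variables compares with the agent's relative risk aversion $\gamma$.

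We assume that $\gamma>1$, that the EIS $1/\rho$ is at most one, and that gain-loss utility is negative in every state. The state space is a compact manifold without boundary, the primitives are smooth, and the transition kernel is positive. As in \citet{GH}, a solution means a Markovian one, that is, a fixed point of the utility operator. With $\beta$ the discount factor, put
\begin{equation}\label{eq:s}
s:=\begin{cases}\gamma-1,&\rho>1,\\ \beta(\gamma-1),&\rho=1.\end{cases}
\end{equation}
If losses are scaled by $\lambda>0$, a solution exists up to a maximal level $\lambda^*$. Our first result identifies three regimes.
\begin{itemize}
\item If $d\le 2s$, every market has at least two solutions at every $\lambda<\lambda^*$.
\item If $2s<d\le 2s+2$, every market has at least two solutions just below $\lambda^*$, but a nonempty open set of markets has only one for small $\lambda$.
\item If $d>2s+2$, a nonempty open set of markets has only one solution at every $\lambda\le\lambda^*$.
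\end{itemize}
The critical dimensions can be small. For $\rho=\gamma=1.5$ they are one and three.

Our second result counts the solutions when $\rho=1$ and losses are small. We associate with each market a symmetric two-player game whose pure strategies are the states. For an open and dense set of markets, the game has a finite number $N\ge1$ of symmetric equilibria. The recursion then has exactly $1+N$ solutions if $d\le 2s$, and exactly one if $d>2s$. Thus, for unitary EIS and small losses, uniqueness never holds up to the first critical dimension and holds generically above it.

The mechanism is as follows. The certainty equivalent of a utility function $f$ involves the integral of $f^{1-\gamma}$. Near a state $x_0$ where losses just exhaust the continuation value, this integrand is typically of order $|x-x_0|^{-2s}$. When $d\le2s$ the integral diverges, which keeps all solutions away from zero, and a topological argument yields a second one. When $d>2s$, a branch of solutions can reach zero in one state and end there. The greatest solution is stable, and stability controls one more power of the singularity. This gives the second critical dimension.

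We also show that quadrature approximations can have fixed points that correspond to no solution of the continuous model. On a cube, the critical dimensions of the first result are halved.

Section~\ref{se:lit} discusses earlier work, and Section~\ref{se:model} presents the model and an example. Section~\ref{se:dim} establishes the critical dimensions, and Section~\ref{se:small} treats small losses. Section~\ref{se:cube} covers the cube, and Section~\ref{se:concl} concludes. All proofs are in the Appendix.

\section{Literature Review}\label{se:lit}

Without gain-loss utility, \citet{HS} prove existence under a spectral growth condition. \citet{BS} show that this condition is necessary and sufficient for existence and uniqueness on compact state spaces; see also \citet{SWZ}. \citet{Chr} and \citet{MS} allow unbounded environments. Christensen shows that truncating the state space can hide multiplicity. Proposition~\ref{pr:grid} below shows that discretizing it can create multiplicity.

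With gain-loss utility, \citet{RS} develop dynamic programming under the assumption that the added term is nonnegative. \citet{ON} works in $L_p$ and observes that a framing term can produce a fixed point when the growth condition fails. The closest work is \citet{GH}. Their uniqueness theorem for negative gain-loss utility requires a finite state space and their Assumption~3. That assumption always fails in our setting, because its starting function is zero and lies outside the domain of the operator. Table~\ref{ta:lit} gives the comparison.

\begin{table}[ht]
\centering\small
\caption{Results on recursive utility with gain-loss utility.}\label{ta:lit}
\medskip
\begin{tabular}{p{0.22\textwidth}|p{0.16\textwidth}|p{0.13\textwidth}|p{0.37\textwidth}}
\hline
 & State space & Gain-loss & Conclusion\\ \hline
Ren and Stachurski & compact & nonnegative & unique Bellman solution\\
Guo and He & finite & nonnegative & uniqueness\\
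Guo and He & finite & any sign & uniqueness under their Assumption 3\\
Guo and He & one point & negative & two solutions below $\lambda^*$ if $\rho\ge1$\\ \hline
This paper ($\gamma>1$, $\rho\ge1$) & compact manifold & negative & two sharp critical dimensions; generic exact count for $\rho=1$ and small losses\\ \hline
\end{tabular}
\end{table}

Several of our ideas have precedents elsewhere. Finding a second solution by a fixed point index is classical \citep{Am}. Critical dimensions for extremal solutions of elliptic equations, and the use of stability to gain integrability, are due to \citet{JL} and \citet{CR}; see \citet{GG} for singular nonlinearities. Our equation has no differential operator, and its critical dimensions differ from theirs. An integrable singularity allows mass to condense in the selection model of \citet{Ki} and in the nonlocal eigenvalue problems of \citet{Co}. The same effect governs barrier methods for state constraints \citep{Sch}. \citet{Ha} studied regular equilibria of finite games through a barrier perturbation and Sard's theorem. In Section~\ref{se:small}, the utility recursion turns out to act as such a perturbation.

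\section{Model and Example}\label{se:model}

\subsection{Model}

We use the Markovian setting of \citet{GH}. The market state is $X_t\in\X$, the noise is $Y_t$, and the law of $(X_{t+1},Y_{t+1})$ given the past depends only on $X_t$. Log consumption growth is $\kappa(X_t,X_{t+1},Y_{t+1})$. Gain-loss utility per unit of consumption is $\varpi(X_t)=-\lambda a(X_t)$, where $\lambda>0$ scales the weight that the agent puts on narrowly framed risks. Write $q:=\gamma-1$ and
\[
h(y):=\begin{cases}(1-\beta+\beta y^{1-\rho})^{1/(1-\rho)},&\rho>1,\\ y^\beta,&\rho=1,\end{cases}\qquad h(0):=0 .
\]
Utility per unit of consumption is a fixed point of
\begin{equation}\label{eq:T}
\T_\lambda f:=h(\M f-\lambda a),\qquad
\M f(x):=\Big(\E\big[e^{-q\kappa}f(X_{t+1})^{-q}\mid X_t=x\big]\Big)^{-1/q}.
\end{equation}
Precisely, a \emph{fixed point} is a measurable $f:\X\to[0,\infty)$ with $\M f\ge\lambda a$ and $\T_\lambda f=f$ everywhere. We use the conventions $0^{-q}=\infty$ and $\infty^{-1/q}=0$. The following assumption is in force unless we say otherwise.

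\begin{assumption}\label{as:1}
\begin{enumerate}
\item[(i)] $\X$ is a compact smooth Riemannian manifold without boundary, of dimension $d\ge0$ and not necessarily connected. Its volume $dx$ has total mass one.
\item[(ii)] $\beta\in(0,1)$, $\rho\ge1$ and $\gamma>1$.
\item[(iii)] The function $a$ is smooth and positive. There is a smooth positive kernel $K$ such that, for all measurable $g\ge0$,
\[
\E\big[e^{-q\kappa}g(X_{t+1})\mid X_t=x\big]=\int K(x,x')g(x')\,dx'=:Kg(x).
\]
\item[(iv)] $\beta\delta^{1-\rho}<1$, where $\delta^{-q}$ is the spectral radius of $K$ on $C(\X)$.
\end{enumerate}
\end{assumption}

The case $d=0$ is a finite chain with a positive transition matrix. Part (iv) is the growth condition of \citet{GH}, and it is automatic when $\rho=1$. We call $(K,a)$ a \emph{market} and give the set of markets the $C^\infty$ topology. Every smooth positive $K$ can occur: take independent states with law $dx$ and $\kappa=-q^{-1}\ln K$.

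\subsection{Example}\label{se:ex}

Let $\rho=\gamma=2$, $\beta=0.96$ and $\kappa\equiv0$, so that $s=1$. States are independent over time. With probability $0.99$ the market is calm and $a=0$. With probability $0.01$ it is stressed, a factor $x$ is drawn uniformly from the unit sphere in $\R^{d+1}$, and $a=x_1^2$. We let $a$ vanish here to obtain closed forms; the computation does not use our theorems.

The certainty equivalent $z=\M f$ is a constant. In terms of $r:=\lambda/z\in(0,1]$, the fixed point equation becomes
\[
\lambda=F(r):=(1+c)r-c\,\E\Big[\frac{r}{1-rx_1^2}\Big],\qquad c:=\frac{0.01\beta}{1-\beta}=0.24,
\]
where $x_1^2$ has the beta distribution with parameters $(1/2,d/2)$. The function $F$ is strictly concave, with $F(0)=0$ and $F'(0)=1$.

For $d=1,2$, we have $F(1-)=-\infty$, so there are two fixed points at every $\lambda<\lambda^*$. For $d=3$, we have $F(r)=(1+c)r-2c(1-\sqrt{1-r})$. There is one fixed point for $\lambda<0.76$, and there are two for $0.76\le\lambda<\lambda^*=1/1.24$. For $d=5$, we have $F'(1)=1-5c/3>0$, so there is exactly one fixed point at every $\lambda\le\lambda^*=0.92$.

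\section{Existence, Uniqueness, and Dimension}\label{se:dim}

\subsection{The Greatest Fixed Point}

The existence theory is the same in all dimensions and follows from standard monotone arguments.

\begin{proposition}\label{pr:exist}
There is $\lambda^*\in(0,\infty)$ such that $\T_\lambda$ has a fixed point if and only if $\lambda\le\lambda^*$. In that case it has a greatest fixed point $f_\lambda$, and $\T_\lambda^nf\to f_\lambda$ uniformly for every bounded measurable $f\ge f_\lambda$. If $\lambda<\lambda^*$, then $f_\lambda$ is positive. If $\lambda=\lambda^*$, it is the only fixed point.
\end{proposition}

\subsection{Case of Few State Variables}

Recall $s$ from \eqref{eq:s}.

\begin{theorem}\label{th:low}
Consider any market satisfying Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] If $d\le2s$, then $\T_\lambda$ has at least two positive fixed points for every $\lambda\in(0,\lambda^*)$.
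\item[(ii)] If $d\le2s+2$, then $f_{\lambda^*}$ is positive, and $\T_\lambda$ has at least two positive fixed points for every $\lambda<\lambda^*$ close enough to $\lambda^*$.
\end{enumerate}
\end{theorem}

Part (i) extends the non-uniqueness in the one-state example of \citet{GH} to every market with at most $2s$ continuous state variables.

\subsection{Case of Many State Variables}

Both bounds in Theorem~\ref{th:low} are sharp, on every state space and for all the preference parameters that we allow.

\begin{theorem}\label{th:high}
Fix $\X$, $\beta$, $\rho$ and $\gamma$ as in Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] If $d>2s$, there is a nonempty open set of markets in which $\T_\lambda$ has exactly one fixed point for all sufficiently small $\lambda>0$.
\item[(ii)] If $d>2s+2$, there is a nonempty open set of markets in which $\T_\lambda$ has exactly one fixed point for every $\lambda\in(0,\lambda^*]$. In these markets $f_{\lambda^*}$ vanishes in some state.
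\end{enumerate}
\end{theorem}

The markets that we construct have nearly independent states, and their losses are concentrated near one state. The two theorems also describe how utility ceases to exist. When $d\le2s+2$, it is still positive in every state at $\lambda^*$. In higher dimensions, it can fall continuously to zero in some state.

\subsection{Finite-State Approximations}

Let $\sigma_n$ be finitely supported probability measures that converge weakly to $dx$. Replacing $dx'$ by $\sigma_n(dx')$ in Assumption~\ref{as:1}(iii) defines an operator $\T_{\lambda,n}$ for functions on the support of $\sigma_n$.

\begin{proposition}\label{pr:grid}
Fix $\lambda<\lambda^*$. For all large $n$, $\T_{\lambda,n}$ has a greatest fixed point and at least one other positive fixed point $f_n$. If $\T_\lambda$ has only one fixed point, then for any choice of these $f_n$ we have $\min f_n\to0$, and every weak limit point of the measures $f_n^{-q}\sigma_n$ has a nonzero singular part.
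\end{proposition}

Such a numerical solution is sustained by very low utility in a set of states whose probability tends to zero. Refining the grid does not remove it.

\section{Small Losses and Nash Equilibria}\label{se:small}

\subsection{An Associated Game}

Define
\[
A(x,x'):=a(x)^{q}K(x,x'),\qquad A\nu(x):=\int A(x,x')\,\nu(dx').
\]
An \emph{equilibrium} is a nonzero finite measure $\nu$ on $\X$ such that $A\nu\le1$ everywhere and $A\nu=1$ on the support of $\nu$. Consider the symmetric game in which a player who chooses $x$ against $x'$ receives $A(x,x')$. The map $\nu\mapsto\nu/\nu(\X)$ is a bijection from equilibria onto the symmetric mixed Nash equilibria of this game. The game does not depend on $\beta$, $\rho$ or $\lambda$.

An equilibrium $\nu$ is \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item[(R1)] The set $\{A\nu=1\}$ consists of finitely many points $x_1,\dots,x_k$, and $\nu$ gives each $x_i$ a mass $m_i>0$.
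\item[(R2)] The Hessian of $A\nu$ is negative definite at each $x_i$.
\item[(R3)] In local coordinates, the system
\begin{equation}\label{eq:sys}
\sum_jm_jA(x_i,x_j)=1,\qquad \sum_jm_j\nabla_1A(x_i,x_j)=0,\qquad i=1,\dots,k,
\end{equation}
has a nonsingular Jacobian with respect to $(m_i,x_i)_{i\le k}$.
\end{enumerate}
Here $\nabla_1$ and $\nabla_2$ denote gradients in the first and second arguments. When $d=0$, conditions on gradients and Hessians are void. A market is \emph{regular} if all its equilibria are regular.

\begin{proposition}\label{pr:generic}
For given $\X$ and $\gamma$, the regular markets form an open and dense set. A regular market has a finite number $N\ge1$ of equilibria.
\end{proposition}

\subsection{Case of Unitary EIS}

\begin{theorem}\label{th:count}
Let Assumption~\ref{as:1} hold with $\rho=1$, and let the market be regular with $N$ equilibria. For all sufficiently small $\lambda>0$, the number of fixed points of $\T_\lambda$ is
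\[
\begin{cases}1+N,& d\le2\beta(\gamma-1),\\ 1,& d>2\beta(\gamma-1).\end{cases}
\]
In the first case, the fixed points other than $f_\lambda$ can be labelled $f_{\lambda,\nu}$, one for each equilibrium $\nu$, so that $(\lambda/f_{\lambda,\nu})^{q}dx\to\nu$ weakly as $\lambda\downarrow0$.
\end{theorem}

Each additional fixed point describes a self-confirming fear. The certainty equivalent is dominated by a few states in which utility is very low. Utility is very low in those states because losses there are largest relative to that same certainty equivalent. This is the best-reply condition of the game. The theorem says that all such fears can be sustained up to the critical dimension, and none above it.

For instance, with $n$ states and $A$ close to a diagonal matrix with positive diagonal, each nonempty set of states supports exactly one equilibrium, and it is regular. There are then exactly $2^n$ fixed points for small $\lambda$.

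\subsection{Case of EIS Less Than One}

For $\rho>1$, regular markets with $d>2s$ retain uniqueness for small losses if $\rho$ is close to one or $\beta$ is small. Some restriction of this kind is needed.

\begin{proposition}\label{pr:rho}
Let $\rho>1$ and $\Lambda:=\beta^{1/(1-\rho)}$.
\begin{enumerate}
\item[(i)] Suppose that $d>2(\gamma-1)$ and the market is regular. There is $\Lambda_0$, depending only on the market and $\gamma$, such that if $\Lambda>\Lambda_0$, then $\T_\lambda$ has exactly one fixed point for all sufficiently small $\lambda>0$.
\item[(ii)] For any fixed $\X$, $\beta$, $\rho$ and $\gamma$, every market close enough to $K\equiv1$, $a\equiv1$ has at least two fixed points for all sufficiently small $\lambda>0$.
\end{enumerate}
\end{proposition}

\section{When the State Space Has a Boundary}\label{se:cube}

State variables are often truncated to intervals. The worst state may then be a corner, where the continuation value net of losses vanishes linearly instead of quadratically. This halves both critical dimensions.

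\begin{proposition}\label{pr:cube}
Replace Assumption~\ref{as:1}(i) by $\X=[0,1]^d$ with Lebesgue measure, and let $K$ and $a$ be smooth up to the boundary. Then Propositions~\ref{pr:exist} and~\ref{pr:grid} hold as stated. Theorems~\ref{th:low} and~\ref{th:high} hold with $2s$ replaced by $s$ and $2s+2$ replaced by $s+1$.
\end{proposition}

In particular, if $1<\gamma<2$, one state variable on an interval is enough to give uniqueness for small losses in a nonempty open set of markets.

\section{Conclusion}\label{se:concl}

We studied recursive utility with negative gain-loss utility, risk aversion above one and an EIS of at most one, in smooth markets with positive kernels. On a compact manifold without boundary, a second Markovian solution is unavoidable at all loss levels below the maximal one exactly when $d\le2s$. It is unavoidable at some loss level exactly when $d\le2s+2$. For unitary EIS, generic markets and small losses, the additional solutions correspond to the symmetric equilibria of a game when $d\le2s$, and they are absent when $d>2s$. These results concern a given consumption and investment plan, and they do not address solutions that depend on time or history.

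\appendix
\section{Proofs}

It is convenient to work with $y=\M f-\lambda a$. The relation $f=h(y)$ is a bijection between the fixed points of $\T_\lambda$ and the nonnegative fixed points of
\[
\Sop_\lambda y:=\M h(y)-\lambda a .
\]
We call the latter \emph{solutions}, and for a solution we write $z:=\M h(y)=y+\lambda a$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The function $h$ is increasing and strictly concave, with $h(1)=1$. The ratio $h(y)/y$ decreases from $h'(0+)$ to $0$, where $h'(0+)=\beta^{1/(1-\rho)}$ if $\rho>1$ and $h'(0+)=\infty$ if $\rho=1$. Thus Assumption~\ref{as:1}(iv) says that $\delta h'(0+)>1$. The elasticity of $h$ is
\[
\ell(y):=\frac{yh'(y)}{h(y)}=\frac{\beta y^{1-\rho}}{1-\beta+\beta y^{1-\rho}}\in(0,1).
\]
It satisfies $\ell\le s/q$ and $y\ell'=-(\rho-1)\ell(1-\ell)$. Consequently, for $y,z>0$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:h}
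h(y)^{-q}\ge cy^{-s},\qquad h(\theta z)^{-q}\le\theta^{-s}h(z)^{-q},\qquad
\frac{\ell(\theta z)}{\theta}\le\ell(z)+\rho\Big(\frac1\theta-1\Big).
\end{equation}
For the last inequality, use $\ell\le1$ and $\ell(\theta z)-\ell(z)\le(\rho-1)\ln(1/\theta)$. The power mean $\M$ is increasing, positively homogeneous and concave, so $\Sop_\lambda$ is increasing and concave.

We record some bounds on solutions. Since $K[h(y)^{-q}]=z^{-q}\le(\lambda a)^{-q}$, the function $h(y)^{-q}$ is integrable. Hence $y>0$ almost everywhere, and
\begin{equation}\label{eq:shape}
z=\text{const}\cdot(K\sigma)^{-1/q}\quad\text{for some probability measure }\sigma .
\end{equation}
In particular $y$ is smooth and $(\max z/\min z)^q\le\max K/\min K$. Fix $L$ with $(\min K)^{-1/q}h(L)<L$. From $\max z\le(\min K)^{-1/q}h(\max z)$ we obtain $y\le z<L$. Therefore, for each $\lambda_0>0$, all solutions with $\lambda\ge\lambda_0$ satisfy
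\begin{equation}\label{eq:apriori}
\|y\|_{C^2}\le C,\qquad \int y^{-s}dx\le C .
\end{equation}

\begin{lemma}\label{le:gap}
Let $p>0$ and $d\le2p$. If $y\ge0$, $\|y\|_{C^2}\le C$ and $\int y^{-p}dx\le C$, then $\min y\ge c$, where $c>0$ depends only on $\X$, $p$ and $C$.
\end{lemma}

\begin{proof}
Let $\eta=\min y$ be attained at $x_0$. Then $y(x)\le\eta+C\operatorname{dist}(x,x_0)^2$ near $x_0$. If $d\ge1$, it follows that $\int y^{-p}dx\ge c\int_0^{r_0}(\eta+Cr^2)^{-p}r^{d-1}dr$ for a fixed $r_0>0$. If $d=0$, then $\int y^{-p}dx\ge c\eta^{-p}$. Both lower bounds tend to infinity as $\eta\downarrow0$.
\end{proof}

For a solution $y$, let $\tilde\E_x$ denote expectation under the probability density $z(x)^qK(x,\cdot)h(y)^{-q}$, and put
\[
D_y\varphi(x):=z(x)\,\tilde\E_x\big[\ell(y)\varphi/y\big].
\]
If $y>0$, this is the derivative of $\Sop_\lambda$ at $y$ in $C(\X)$. In general it is defined for $\varphi\ge0$, possibly with the value $+\infty$.

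\begin{lemma}\label{le:lin}
Let $y$ be a solution.
\begin{enumerate}
\item[(i)] If $\bar y\ge0$ is continuous, and either $y>0$ or $\bar y\ge y$, then $\Sop_\lambda\bar y-y\le D_y(\bar y-y)$.
\item[(ii)] If $D_y\varphi<\varphi$ everywhere for some positive continuous $\varphi$, then no other solution $\bar y$ satisfies $\bar y\ge y$. This applies in particular if $\tilde\E_x[\ell(y)z/y]<1$ for all $x$.
\item[(iii)] For each $c>0$ there is $\lambda_c>0$ such that the last condition holds whenever $\lambda<\lambda_c$ and $\min z\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality and the concavity of $h$ give
\[
\frac{\M h(\bar y)(x)}{z(x)}=\Big(\tilde\E_x\Big[\Big(\frac{h(\bar y)}{h(y)}\Big)^{-q}\Big]\Big)^{-1/q}
\le\tilde\E_x\Big[\frac{h(\bar y)}{h(y)}\Big]\le1+\tilde\E_x\Big[\frac{\ell(y)(\bar y-y)}{y}\Big],
\]
which is (i). For (ii), suppose that $r:=\max(\bar y-y)/\varphi>0$. By (i), $\bar y-y\le rD_y\varphi<r\varphi$ everywhere, a contradiction. The particular case is $\varphi=z$. For (iii), \eqref{eq:h} gives $\ell(y)z/y\le\ell(c)+\rho\lambda a/(c-\lambda a)<1$ for small $\lambda$.
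\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:exist}]
Call a bounded $y\ge0$ a subsolution if $y\le\Sop_\lambda y$. Every subsolution lies below $L$, and $\Sop_\lambda L\le L$. If a subsolution exists, the iterates $\Sop_\lambda^nL$ therefore decrease and stay above all subsolutions. By monotone convergence their limit $y_\lambda$ is a solution, and it is the greatest subsolution. The convergence is uniform by Dini's theorem. Put $f_\lambda:=h(y_\lambda)$. Since $L$ can be taken arbitrarily large, the statement about $\T_\lambda^nf$ follows by monotonicity.

By the Krein--Rutman theorem, $K$ has a positive continuous eigenfunction for its spectral radius. Equivalently, $\M v=\delta v$ for a positive continuous $v$. Because $\delta h'(0+)>1$, we have $\M h(\eta v)>\eta v$ for some small $\eta>0$. So $\eta v$ is a subsolution for small $\lambda$. This is our only use of Assumption~\ref{as:1}(iv).

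A solution at one loss level is a subsolution at every lower level, and existence requires $\lambda a<L$. Hence the loss levels with a solution form a bounded interval. Let $\lambda^*$ be its supremum. As $\lambda\uparrow\lambda^*$, the functions $y_\lambda$ decrease. By monotone convergence their limit is a solution at $\lambda^*$, and the convergence is uniform by Dini's theorem. For $\lambda<\lambda^*$,
\[
y_\lambda\ge\Sop_\lambda y_{\lambda^*}=y_{\lambda^*}+(\lambda^*-\lambda)a>0 .
\]

Suppose that $y_1\ne y_2$ are solutions at $\lambda^*$, and let $\bar y$ be their average. Then $h(\bar y)\ge(h(y_1)+h(y_2))/2$, strictly on an open set. Since $K>0$ and $\M$ is concave, $\Sop_{\lambda^*}\bar y>\bar y$ everywhere. Thus $\bar y$ is a subsolution for some $\lambda>\lambda^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
For $\lambda<\lambda^*$, let $\varphi:=y_\lambda-y_{\lambda^*}>0$. Lemma~\ref{le:lin}(i) with $\bar y=y_{\lambda^*}$ gives
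\begin{equation}\label{eq:stable}
D_{y_\lambda}\varphi\le\varphi-(\lambda^*-\lambda)a<\varphi .
\end{equation}
Hence the positive operator $D_{y_\lambda}$ has spectral radius less than one.

The map $\Sop_\lambda$ is compact and continuously differentiable on every set $\{c\le y\le C\}$ in $C(\X)$. We use the Leray--Schauder degree of $I-\Sop_\lambda$; see \citet[Chapter 2]{De}. It is invariant under compact homotopies with no fixed point on the boundary. It equals zero if there is no fixed point. It equals one if there is exactly one fixed point and the derivative there has spectral radius less than one.

(i) Fix $\lambda_0\in(0,\lambda^*)$. By \eqref{eq:apriori} and Lemma~\ref{le:gap} with $p=s$, all solutions with $\lambda\ge\lambda_0$ lie in an open set $\Omega=\{c<y<L\}$. The degree on $\Omega$ is thus constant for $\lambda\ge\lambda_0$, and it is zero because there is no solution beyond $\lambda^*$. So $y_{\lambda_0}$ is not the only solution in $\Omega$ at $\lambda_0$.

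(ii) Let $\lambda\in[\lambda^*/2,\lambda^*)$ and $W:=h(y_\lambda)^{-q}\ell(y_\lambda)/y_\lambda$. Since $z\ge\lambda a$, inequality \eqref{eq:stable} yields
\[
\varphi\ge z^{q+1}K[W\varphi]\ge c\int W\varphi\,dx,
\]
with $c$ independent of $\lambda$. Multiplying by $W$ and integrating gives $\int W\,dx\le1/c$. By \eqref{eq:h} and $\ell(y_\lambda)\ge\ell(L)$, we obtain $\int y_\lambda^{-s-1}dx\le C$. Lemma~\ref{le:gap} with $p=s+1$ now bounds $y_\lambda$ below uniformly in $\lambda$. Hence $y_{\lambda^*}>0$.

The rest of the argument uses only this positivity. Let $\Omega$ be the ball in $C(\X)$ with centre $y_{\lambda^*}$ and radius $\frac12\min y_{\lambda^*}$. By Proposition~\ref{pr:exist} there is no solution on $\partial\Omega$ at $\lambda^*$, and by compactness there is none for nearby $\lambda$. So the degree on $\Omega$ is constant near $\lambda^*$, and it is zero. For $\lambda$ slightly below $\lambda^*$ we have $y_\lambda\in\Omega$, and therefore $\Omega$ contains another solution.
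\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
Let $p=s$ in case (i) and $p=s+1$ in case (ii), so that $d>2p$. Fix $\eta\in(0,1)$, to be chosen small. Take a smooth $a_0:\X\to(0,1]$ that equals one at a single point and has a negative definite Hessian there. Then $(1-a_0)^{-p}$ is integrable. By dominated convergence, we can fix $n$ with $\int(1-a_0^n)^{-p}dx<1+\eta$.

The same inequality holds for every $\hat a$ with maximum one that is close enough to $a_0^n$ in $C^2$. Indeed, such functions satisfy $1-\hat a\ge c\min\{1,\operatorname{dist}(\cdot,\hat x)^2\}$, where $\hat x$ is the maximizer. So the functions $(1-\hat a)^{-p}$ are bounded in $L^r$ for some $r>1$, and their integrals converge as $\hat a\to a_0^n$.

Consider a market near $(1,a_0^n)$ and a solution at any $\lambda$, and put $\theta:=y/z$. By \eqref{eq:shape}, $1-\theta=\lambda a/z$ is a multiple of $a(K\sigma)^{1/q}$. It is at most one, so
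\[
1-\theta\le\hat a:=\frac{a(K\sigma)^{1/q}}{\max\, a(K\sigma)^{1/q}} .
\]
As the market tends to $(1,a_0^n)$, we have $\hat a\to a_0^n$ in $C^2$, uniformly in $\sigma$. Also $\delta\to1$. Hence there is an open neighbourhood of $(1,a_0^n)$ in which Assumption~\ref{as:1}(iv) holds and
\begin{equation}\label{eq:theta}
(1+\eta)^{-1}\le K\le1+\eta,\qquad \int\theta^{-p}dx\le1+\eta\quad\text{for all solutions at all }\lambda .
\end{equation}

Let $z_0:=\min z$. By \eqref{eq:h} and \eqref{eq:theta}, $z_0^{-q}\le(1+\eta)^2h(z_0)^{-q}$. Since $2h(1/2)>1$, we can choose $\eta$ with $(1+\eta)^{2/q}<2h(1/2)$. Then $h(z_0)/z_0<2h(1/2)$, so $z_0>1/2$. By Lemma~\ref{le:lin}(ii) and (iii), every solution is the greatest one when $\lambda$ is small. This proves (i).

In case (ii), $L$ can be chosen independently of $\eta$ and of the market, because $K\ge1/2$. Using $1/2<z<L$, \eqref{eq:h} and \eqref{eq:theta}, we get
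\[
\tilde\E_x\Big[\frac1\theta-1\Big]\le2L^qh(1/2)^{-q}\int(\theta^{-s-1}-\theta^{-s})\,dx\le C\eta,
\]
where $C$ depends only on $\beta$, $\rho$ and $\gamma$. By \eqref{eq:h}, $\tilde\E_x[\ell(y)z/y]\le\ell(1/2)+\rho C\eta<1$ if $\eta$ is small. Lemma~\ref{le:lin}(ii) gives uniqueness at every $\lambda\le\lambda^*$. If $y_{\lambda^*}$ were positive, the last paragraph of the proof of Theorem~\ref{th:low} would contradict this uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:grid}]
Take $\lambda<\lambda'<\lambda''<\lambda^*$. The quadrature approximations of $\Sop_{\lambda'}y_{\lambda''}$ converge uniformly to $y_{\lambda''}+(\lambda''-\lambda')a$. So for large $n$ the finite model has a subsolution at $\lambda'$, and its maximal loss level exceeds $\lambda$. The growth condition was needed only to produce a subsolution. Hence Proposition~\ref{pr:exist} and Theorem~\ref{th:low}(i), with $d=0$, give the first statement.

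The masses of $G_n:=f_n^{-q}\sigma_n$ are bounded above and away from zero, because $\lambda a\le(KG_n)^{-1/q}<L$ on the grid. Along any subsequence with $G_n\to G$ weakly,
\[
y_n:=(KG_n)^{-1/q}-\lambda a\ \longrightarrow\ y:=(KG)^{-1/q}-\lambda a
\]
uniformly on $\X$. On the grid $f_n=h(y_n)$, and the grids become dense, so $y\ge0$. On $\{y>0\}$ we have $G=h(y)^{-q}dx$. Moreover $G\ge h(y+\eta)^{-q}dx$ for every $\eta>0$, so $\{y=0\}$ has volume zero.

Suppose that $G(\{y=0\})=0$. Then $y$ is a solution, so $y=y_\lambda>0$. The finite-state versions of $D_{y_n}\varphi$ converge uniformly to $D_{y_\lambda}\varphi$, with $\varphi$ as in \eqref{eq:stable}. By Lemma~\ref{le:lin}(ii), $f_n$ is the greatest fixed point for large $n$, a contradiction. Thus $G$ charges the null set $\{y=0\}$. In particular this set is nonempty, so $\min f_n\to0$ along the subsequence. Every subsequence has a further subsequence of this kind, which completes the proof.
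\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:generic}]
The best-reply correspondence on the weakly compact convex set of probability measures on $\X$ has a closed graph and nonempty convex values. It therefore has a fixed point \citep{Gl}, so an equilibrium exists.

\medskip\noindent\emph{Openness and finiteness.} Let $A$ come from a regular market, let $A_n\to A$ in $C^\infty$, and let $\nu_n$ be an equilibrium for $A_n$. Its mass lies between $1/\max A_n$ and $1/\min A_n$. Along a subsequence, $\nu_n\to\nu\neq0$ weakly and $A_n\nu_n\to A\nu$ in $C^2$. Then $A\nu\le1$ and $\int(1-A\nu)\,d\nu=0$, so $\nu$ is an equilibrium and hence regular.

By (R1) and (R2), for large $n$ the set $\{A_n\nu_n=1\}$ lies in small balls around the $x_i$, on which $A_n\nu_n$ has a negative definite Hessian. Each ball contains at most one point of this set, and its $\nu_n$-mass tends to $m_i>0$. So $\nu_n$ satisfies (R1) and (R2), and its atoms and masses converge to those of $\nu$. By continuity it satisfies (R3). This proves openness. If $A_n=A$, then (R3) forces $\nu_n=\nu$ for large $n$, which proves finiteness.

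\medskip\noindent\emph{Density.} Embed $\X$ in a Euclidean space. We may assume that $K$ is the restriction of a polynomial, so that it has some finite rank $R$. Let $\mathcal Q$ be a finite-dimensional space of polynomials in which the derivatives up to order two can be prescribed freely at any $R+1$ distinct points of $\X$. We replace $a$ by $b^{-1/q}$, where $b:=a^{-q}+Q$ and $Q\in\mathcal Q$ is small.

For $k\le R+1$, distinct points $x_1,\dots,x_k$ and real numbers $m_1,\dots,m_k$, put $\Delta:=\sum_jm_jK(\cdot,x_j)-b$. System \eqref{eq:sys} is equivalent to
\begin{equation}\label{eq:sys2}
\Delta(x_i)=0,\qquad\nabla\Delta(x_i)=0,\qquad i=1,\dots,k,
\end{equation}
and at a root the two Jacobians differ by an invertible factor. In each of countably many charts, the map
\[
(m,x,Q)\longmapsto\big(m_1,\ (\Delta(x_i),\nabla\Delta(x_i))_{i\le k},\ \nabla^2\Delta(x_1)\big)
\]
is a submersion, with the last component valued in the symmetric matrices. Hence the triples $(m,x,Q)$ that solve \eqref{eq:sys2} form a manifold of dimension $\dim\mathcal Q$. Those with $m_1=0$ or with singular $\nabla^2\Delta(x_1)$ form a countable union of submanifolds of lower dimension, so their projection to $\mathcal Q$ is null. By Sard's theorem, the critical values of the projection are null as well. Since the points can be relabelled, for almost every small $Q$ every root of \eqref{eq:sys2} with $k\le R+1$ has nonzero weights, nonsingular Hessians and a nonsingular Jacobian.

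Fix such a $Q$ and an equilibrium $\nu$. By Carath\'eodory's theorem for cones, $K\nu=K\nu'$ for a measure $\nu'$ with at most $R$ atoms, all in $\{A\nu=1\}$, and no other mass. Every point of $\{A\nu=1\}$ maximizes $K\nu-b$ with value zero. If one of these points were not an atom of $\nu'$, adding it with weight zero would give an excluded root. So $\{A\nu=1\}$ has at most $R$ points. With the masses given by $\nu$, they form a root of \eqref{eq:sys2}, and (R1)--(R3) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
To a solution $y$ we associate
\begin{equation}\label{eq:w}
\mu:=\lambda^qh(y)^{-q}dx,\qquad w:=A\mu=(\lambda a/z)^q\in(0,1],
\end{equation}
so that $y=\lambda a(w^{-1/q}-1)$. Here $h(y)^{-q}=y^{-s}$ with $s=\beta q<q$. Solutions thus correspond one-to-one to functions $w:\X\to(0,1]$ with
\begin{equation}\label{eq:barrier}
w=A\mu,\qquad\mu=\epsilon\,a^{-s}\psi(w)\,dx,\qquad\text{where }\psi(w):=(w^{-1/q}-1)^{-s},\quad\epsilon:=\lambda^{q-s}.
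\end{equation}
Note that $\psi(w)\le C(1-w)^{-s}$.

\medskip\noindent\emph{Part One: limits of solutions.} The greatest solution increases as $\lambda\downarrow0$, so its $w$ tends to zero. Any other solution has $\max w\ge(1-\beta)^q$. Otherwise $\ell(y)z/y=\beta/(1-w^{1/q})<1$, contrary to Lemma~\ref{le:lin}(ii).

Take $\lambda_n\to0$ and solutions other than the greatest. The masses of $\mu_n$ are at most $1/\min A$. Along a subsequence, $\mu_n\to\nu$ weakly and $w_n\to A\nu$ in $C^3$. Then $\nu\ne0$ and $A\nu\le1$. By \eqref{eq:barrier}, $\nu$ vanishes on $\{A\nu<1\}$. So $\nu$ is an equilibrium.

\medskip\noindent\emph{Part Two: the case $d>2s$.} Let $\nu$ be a regular equilibrium. Choose disjoint coordinate balls $B_i$ around the $x_i$ such that every $w$ near $A\nu$ in $C^2$ satisfies
\begin{equation}\label{eq:balls}
\nabla^2w\le-cI\ \text{ on each }B_i,\qquad w\le1-c\ \text{ on }B_0:=\X\setminus\textstyle\bigcup_{i\ge1}B_i ,
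\end{equation}
and has a maximizer $\xi_i(w)$ on $B_i$ at distance at least $c$ from $\partial B_i$. If also $w\le1$, then $1-w\ge c|x-\xi_i(w)|^2$ on $B_i$. Hence
\begin{equation}\label{eq:unif}
\int(1-w)^{-p}dx\le C\quad\text{for all such }w\le1,\text{ provided that }d>2p .
\end{equation}
For the sequence of Part One, \eqref{eq:unif} with $p=s$ gives $\mu_n(\X)\le C\epsilon_n\to0$. This contradicts $\nu\neq0$. So for small $\lambda$ the greatest solution is the only one.

\medskip\noindent\emph{Part Three: the case $d\le2s$.} Fix an equilibrium $\nu$ with atoms $x_i$ and masses $m_i^0$. Let $U$ be a small ball around $(A\nu,m^0)$ in $C^3(\X)\times\R^k$. We choose the $B_i$ and $U$ so that, for $(w,m)\in U$, the properties in Part Two hold, $w$ and the $m_i$ are at least $c$, and the oscillation of $w$ on each $B_i$, $i\ge1$, is below $1/4$. All estimates below are uniform on $U$ as $\epsilon\to0$. When $d=0$, the $B_i$ are single points and all gradient terms are absent.

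The idea is to treat the mass near $x_i$ as an unknown. Define $\tau_i=\tau_i(w,m_i)$ by requiring that
\[
\mu_i:=\epsilon\,a^{-s}\psi(w+\tau_i)\mathbf 1_{B_i}\,dx
\]
has mass $m_i$ and that $\eta_i:=1-w(\xi_i)-\tau_i$ lies in $(0,1/4)$. The mass is continuous and strictly decreasing in $\eta_i$, and it is at most $C\epsilon\eta_i^{-s}$. Because $d\le2s$, it tends to infinity as $\eta_i\downarrow0$. So for small $\epsilon$ the number $\tau_i$ exists and is unique, and $\eta_i\le C\epsilon^{1/s}$. It is continuously differentiable by the implicit function theorem. Put $\mu_0:=\epsilon a^{-s}\psi(w)\mathbf 1_{B_0}dx$ and
\begin{align*}
\Gamma_\epsilon(w,m)&:=\Big(w-\sum_{i=0}^kA\mu_i,\ (\tau_i)_{i=1}^k\Big),\\
\Gamma_0(w,m)&:=\Big(w-\sum_{i=1}^km_iA(\cdot,\xi_i(w)),\ \big(1-w(\xi_i(w))\big)_{i=1}^k\Big).
\end{align*}
A zero of $\Gamma_\epsilon$ solves \eqref{eq:barrier}. We claim that $\Gamma_\epsilon\to\Gamma_0$ in $C^1(U)$.

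The term $A\mu_0$ and its derivative are $O(\epsilon)$. Fix $i\ge1$, drop it from the notation, and write $\zeta:=x-\xi$ and $S:=-\nabla^2w(\xi)$. On $B$, the quantity $1-w-\tau$ is comparable to $\eta+|\zeta|^2$. So the density of $\mu$ is $O(\epsilon)$ at any fixed distance from $\xi$, and $\int|\zeta|\,d\mu\to0$. Together with $\eta\to0$, this proves uniform convergence of $\Gamma_\epsilon$.

For the derivatives, let $\pi:=\epsilon a^{-s}\psi'(w+\tau)\mathbf 1_Bdx$, and let $|\pi|$ be its mass. On $[1/2,1)$ the ratio $\psi'(r)/\psi(r)$ is comparable to $1/(1-r)$. Thus $\pi$ is comparable to $\mu/(\eta+|\zeta|^2)$, which gives
\begin{equation}\label{eq:mom1}
|\pi|\to\infty,\qquad\int|\zeta|^2d\pi=O(1),\qquad\int|\zeta|^3d\pi\to0 .
\end{equation}
Let $\omega$ be the density of $a^{-s}dx$ in the coordinates. For $\chi=1$ or $\chi=\zeta_j$, integration by parts on $B$ yields
\[
\int\chi\nabla w\,d\pi=-\int(\nabla\chi+\chi\nabla\ln\omega)\,d\mu+O(\epsilon).
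\]
Since $\nabla w=-S\zeta+O(|\zeta|^2)$, these identities and \eqref{eq:mom1} imply
\begin{equation}\label{eq:mom2}
\int\zeta\,d\pi=O(1),\qquad\int\zeta\zeta^\top d\pi=mS^{-1}+o(1).
\end{equation}
Take a direction $(\dot w,\dot m)$ of norm at most one. Differentiating the mass constraint and using \eqref{eq:mom1},
\[
\dot\tau=|\pi|^{-1}\Big(\dot m-\int\dot w\,d\pi\Big)=-\dot w(\xi)+o(1).
\]
The main term is the derivative of $1-w(\xi(w))$. Next let $g$ range over a bounded subset of $C^2$, and put $g_0:=g-g(\xi)$ and $\dot w_0:=\dot w-\dot w(\xi)$. The derivative of $\int g\,d\mu$ is
\begin{align*}
\int g(\dot w+\dot\tau)\,d\pi
&=\frac{\dot m}{|\pi|}\int g\,d\pi+\int g_0\dot w_0\,d\pi-\frac1{|\pi|}\int g_0\,d\pi\int\dot w_0\,d\pi\\
&=\dot m\,g(\xi)+m\nabla g(\xi)^\top S^{-1}\nabla\dot w(\xi)+o(1),
\end{align*}
by Taylor's formula, \eqref{eq:mom1} and \eqref{eq:mom2}. The main term is the derivative of $mg(\xi(w))$, because $\dot\xi=S^{-1}\nabla\dot w(\xi)$. Taking for $g$ the functions $A(x,\cdot)$ and their derivatives in $x$ up to order three proves the claim.

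The derivative $J$ of $\Gamma_0$ at its zero $(A\nu,m^0)$ is the identity plus an operator of finite rank. If $J(\dot w,\dot m)=0$, then
\[
\dot w=\sum_j\big(\dot m_jA(\cdot,x_j)+m_j^0\nabla_2A(\cdot,x_j)^\top\dot\xi_j\big),\qquad
\dot w(x_i)=0,\qquad\nabla\dot w(x_i)=S_i\dot\xi_i .
\]
This says that $(\dot m,\dot\xi)$ solves the linearization of \eqref{eq:sys}. By (R3) it vanishes, and so does $\dot w$. Hence $J$ is invertible. For small $\epsilon$, the map $I-J^{-1}\Gamma_\epsilon$ is then a contraction of a fixed closed ball $U'\subset U$ around $(A\nu,m^0)$. So $\Gamma_\epsilon$ has exactly one zero in $U'$, and this zero tends to $(A\nu,m^0)$. It defines a fixed point $f_{\lambda,\nu}$ whose measure \eqref{eq:w} tends to $\nu$. For small $\lambda$, these $N$ fixed points differ from one another and from $f_\lambda$.

Suppose that further solutions existed along some sequence $\lambda_n\to0$. By Part One we may assume that their measures $\mu_n$ converge to an equilibrium $\nu$. For large $n$, the pair $(w_n,(\mu_n(B_i))_i)$ then lies in the corresponding $U'$. By \eqref{eq:apriori} and Lemma~\ref{le:gap}, $w_n<1$ everywhere. The uniqueness of $\tau_i$ gives $\tau_i=0$, so this pair is the zero of $\Gamma_{\epsilon_n}$ already counted. This is a contradiction.
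\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rho}]
(i) For a solution $y$, define $\mu$ and $w$ by \eqref{eq:w} and let $\Lambda':=h(\max y)/\max y$. Since $h(y)\ge\Lambda'y$,
\begin{equation}\label{eq:dom}
\mu\le(\Lambda'a)^{-q}\,w\,(1-w^{1/q})^{-q}dx .
\end{equation}
We integrate, use $w\le\mu(\X)\max A$, and divide by $\mu(\X)$. This gives $\Lambda'^{\,q}\le C\int(1-w)^{-q}dx$.

We claim that $\Lambda'$ is bounded by a constant $\Lambda_0$, over all $\beta$, $\rho$, $\lambda$ and all solutions. Otherwise, take a sequence with $\Lambda'_n\to\infty$ and $\mu_n\to\nu$ weakly. By \eqref{eq:dom}, $\nu$ is zero or an equilibrium. If it is zero, then $w_n\to0$ uniformly. If it is an equilibrium, then \eqref{eq:unif} applies with $p=q$. In both cases $\int(1-w_n)^{-q}dx$ is eventually bounded, a contradiction.

If $h'(0+)=\Lambda>\Lambda_0$, the claim bounds $\max y$ below independently of $\lambda$. By \eqref{eq:shape}, $\min z$ is bounded below too, and Lemma~\ref{le:lin} gives uniqueness for small $\lambda$.

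(ii) With $y=\lambda u$ and $r:=\lambda^{\rho-1}$, the equation becomes
\[
u=\M\big[((1-\beta)r+\beta u^{1-\rho})^{1/(1-\rho)}\big]-a .
\]
At $r=0$, $K\equiv1$ and $a\equiv1$, it has the constant solution $u=1/(\Lambda-1)$. The linearization there is $\varphi\mapsto\varphi-\Lambda\int\varphi\,dx$, which is invertible because $\Lambda>1$. By the implicit function theorem, nearby markets have a solution $y=O(\lambda)$ for small $\lambda$. It differs from $y_\lambda$, which increases as $\lambda\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cube}]
The geometry of $\X$ enters the four proofs in only two places. The first is Lemma~\ref{le:gap}. On the cube we have $y(x)\le\eta+C|x-x_0|$, and $\int_0^{r_0}(\eta+Cr)^{-p}r^{d-1}dr\to\infty$ as $\eta\downarrow0$ if $d\le p$. So the lemma holds for $d\le p$.

The second is the choice of $a_0$ in the proof of Theorem~\ref{th:high}. Take $a_0(x)=\exp(-x_1-\dots-x_d)$. Every $\hat a$ close to $a_0^n$ in $C^1$ has all its partial derivatives below $-c$. If its maximum is one, then $1-\hat a\ge c|x|$. Hence the functions $(1-\hat a)^{-p}$ are bounded in some $L^r$ with $r>1$ whenever $d>p$. The remaining steps are unchanged.
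\end{proof}

\end{document}
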